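\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\lrcorner$}}{\end{proof}}

\newcommand{\UTA}{\textsf{UTA}}
\newcommand{\EGA}{\textsf{EGA}}
\newcommand{\EFA}{\textsf{EFA}}
\newcommand{\STA}{\textsf{STA}}
\newcommand{\coG}{\overline{G}}
\newcommand{\cG}{\mathcal{G}}

\title{Egalitarian Seat Arrangement on Every Seat Graph,\\ and Dichotomies for Hereditary Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how the complexity of \textsc{Seat Arrangement}, a model of Bodlaender et al., depends on the seat graph. Preferences are integers of absolute value at most $W$, possibly negative and asymmetric. We introduce a parameter $\nu(G)$, at most the vertex cover number, that governs \textsc{Egalitarian Arrangement} on every $n$-vertex seat graph $G$. A randomized algorithm solves the problem in time $(nW)^{O(\nu(G)+1)}$. Conversely, given any graph $G$, we reduce \textsc{3-SAT} with up to a constant times $\nu(G)$ clauses to the problem on that very graph, in polynomial time and with $W=n^{O(1)}$. For such $W$, the circuit complexity on $G$ therefore lies between $2^{\Omega(\nu(G))}-n^{O(1)}$ and $n^{O(\nu(G)+1)}$, assuming a non-uniform form of ETH.

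We then classify all hereditary classes of seat graphs for four problems. \textsc{Utilitarian} and \textsc{Egalitarian Arrangement} can be solved in randomized pseudo-polynomial time if, after deleting a bounded number of seats, the graph or its complement has maximum degree at most one. \textsc{Envy-free} and \textsc{Stable Arrangement} can be solved in polynomial time if all but a bounded number of seats are pairwise twins. On every other hereditary class the respective problems are strongly NP-hard.
\end{abstract}

\section{Introduction}

In \textsc{Seat Arrangement}, $n$ agents are placed on the $n$ vertices of a \emph{seat graph}. Every agent has a numerical preference for every other agent, and its utility is the sum of its preferences for its neighbors. The seat graph describes the room: a row of chairs is a path, and tables at which everybody can talk to everybody form a union of cliques.

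Bodlaender, Hanaka, Jaffke, Ono, Otachi, and van der Zanden~\cite{BHJ} introduced the model together with four problems. \textsc{Utilitarian Arrangement} (\UTA) maximizes the total utility, and \textsc{Egalitarian Arrangement} (\EGA) maximizes the smallest utility. \textsc{Envy-free Arrangement} (\EFA) asks for an arrangement in which nobody gains by exchanging seats with somebody else. \textsc{Stable Arrangement} (\STA) asks for one in which no exchange benefits both participants.

Their dichotomies are stated in terms of the largest order of a component. For example, \UTA{} and \EGA{} are polynomial for order two and NP-hard for order three. This shows that \emph{some} graphs with larger components are hard, but it does not tell us which ones: complete graphs, for instance, are trivial. Later work has added several particular families. Here we look for classifications that need no list of families.

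\subsection{Our contribution}

We use three parameters, defined in Section~\ref{sec:models}. The parameter $\mu(G)$ is the least number of seats whose deletion leaves a graph of maximum degree at most one, or the complement of such a graph. The parameter $\nu(G)$ also charges for the number of different ways in which the remaining edges are attached to the deleted seats. The parameter $\tau(G)$ counts the seats outside a largest class of twins. Preferences are integers of absolute value at most $W$.

Our main result concerns \EGA{} on an \emph{arbitrary} seat graph. We give a randomized algorithm with running time $(nW)^{O(\nu(G)+1)}$ (Theorem~\ref{thm:alg}). We then give one polynomial-time reduction that takes a formula and \emph{any} graph $G$ whose $\nu(G)$ exceeds a constant times the number of clauses, and encodes the formula by polynomially bounded preferences on $G$ (Theorem~\ref{thm:main}). The reduction does not add, remove, or rewire a seat. Under a non-uniform form of the Exponential Time Hypothesis (ETH), the circuit complexity of \EGA{} on $G$ with such preferences is thus between $2^{\Omega(\nu(G))}-n^{O(1)}$ and $n^{O(\nu(G)+1)}$. In particular, it is quasi-polynomial on a class of graphs exactly when $\nu$ is polylogarithmic on that class. No closure property of the class is needed.

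Next, we settle the boundary of strong NP-hardness for all four problems on all classes closed under induced subgraphs (Theorem~\ref{thm:hereditary} and Table~\ref{tab:results}).

\begin{table}[t]
\centering
\caption{The dichotomies for a hereditary class of seat graphs.}
\label{tab:results}
\begin{tabular}{|l|c|c|c|}
\hline
 & Tractable if & Algorithm & Otherwise\\ \hline
\UTA & $\mu$ is bounded & $n^{O(\nu+1)}W^{O(1)}$, randomized & strongly NP-hard\\ \hline
\EGA & $\mu$ is bounded & $(nW)^{O(\nu+1)}$, randomized & strongly NP-hard\\ \hline
\EFA & $\tau$ is bounded & $n^{\tau}$ candidates & strongly NP-hard\\ \hline
\STA & $\tau$ is bounded & $n^{\tau}$ candidates & strongly NP-hard\\ \hline
\end{tabular}
\end{table}

These results also sharpen those of~\cite{BHJ} on the vertex cover number $\gamma$. That paper solves \UTA{} in time $n^{O(\gamma)}$ and proves \EGA{} and \EFA{} weakly NP-hard for $\gamma=2$. With randomization and polynomially bounded preferences, we replace $\gamma$ by $\nu\le\gamma$ and cover \EGA{} as well. In contrast, \EFA{} and \STA{} turn out to be strongly NP-hard already for $\gamma=1$.

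\subsection{Related work}

Ceylan, Chen, and Roy~\cite{CCR} study the four problems on paths, cycles, cliques, unions of stars, and matchings, each with additional isolated seats. Berriaud, Constantinescu, and Wattenhofer~\cite{BCW} consider stability and envy-freeness on paths and cycles, and Kawase and Miyazaki~\cite{KM} consider them on grids. Glitzner~\cite{Gli} lets the planner design the graph, under another notion of stability. Many earlier hardness results hold for binary, symmetric, or sparse preferences. Our reductions for \EGA, \EFA, and \STA{} use asymmetric preferences of both signs, so they do not imply those refinements.

The closest classification is that of Jansen and Marx~\cite{JM}. For a hereditary class of patterns, they prove that subgraph isomorphism is in randomized polynomial time if boundedly many deletions leave components of order at most two, and is NP-hard otherwise. Our algorithm adapts their method of guessing the deleted part and solving a colored matching problem. Our dichotomy for \UTA{} is a weighted, spanning analogue of their theorem. The Ramsey argument of Section~\ref{sec:hereditary} follows them and Lozin~\cite{Loz}, whose work on speeds of hereditary classes covers the obstructions for $\tau$.

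Ramsey arguments of this kind do not give Theorem~\ref{thm:main}. They find only a tiny induced subgraph, and we are not allowed to discard the other seats. We use dependent random choice~\cite{FS} and a linear program in the spirit of Nemhauser and Trotter~\cite{NT} instead. A well-known example of a lower bound valid for every class of graphs is Marx's theorem on constraint satisfaction and treewidth~\cite{Marx}.

\section{Preliminaries}

We write $\coG$ for the complement of $G$, $G+H$ for a disjoint union, and $mG$ for $m$ disjoint copies of $G$. The path on three vertices is $P_3$. Copies of $P_3$ in a graph need not be induced. A class is \emph{hereditary} if it is closed under isomorphism and induced subgraphs.

\subsection{Models}\label{sec:models}

An instance consists of a seat graph $G=(V,E)$ with $n\ge2$ vertices, $n$ agents, and an integer preference $f_p(q)$ for all distinct agents $p,q$. We have $|f_p(q)|\le W$, where $W\ge 1$.

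\begin{definition}[Arrangement and utility]
An \emph{arrangement} is a bijection $\pi$ from the agents to $V$. Put $z_{pq}=1$ if $\pi(p)\pi(q)\in E$, and $z_{pq}=0$ otherwise. The \emph{utility} of $p$ is $U_p(\pi)=\sum_{q\ne p}f_p(q)z_{pq}$. Agent $p$ \emph{envies} $q$ if exchanging their seats strictly increases the utility of $p$.
\end{definition}

\UTA{} maximizes $\sum_pU_p(\pi)$ and \EGA{} maximizes $\min_pU_p(\pi)$. \EFA{} asks whether some arrangement has no envy. \STA{} asks whether some arrangement is \emph{stable}, meaning that no two agents envy each other. A problem is \emph{strongly NP-hard} if it is NP-hard with $W=n^{O(1)}$.

\begin{definition}[Splitters and types]
A set $S$ is a \emph{splitter} of a graph $H$ if $H-S$ has maximum degree at most one. The \emph{type} of a vertex $v\notin S$ is $N_H(v)\cap S$. The type of an edge of $H-S$ is the unordered pair of the types of its ends, which may be equal. Let $t(H,S)$ be the number of distinct edge types. Define
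\[
\mu(G)=\min |S|,\qquad \nu(G)=\min\bigl(|S|+t(H,S)\bigr),
\]
where both minima range over $H\in\{G,\coG\}$ and the splitters $S$ of $H$.
\end{definition}

We have $\mu\le\nu\le\min\{\gamma,\mu+4^{\mu}\}$. So $\mu$ and $\nu$ are bounded on the same classes.

\begin{definition}[Twins]
Two seats are \emph{twins} if transposing them is an automorphism of $G$. This defines an equivalence relation, and $\tau(G)$ is $n$ minus the size of its largest class.
\end{definition}

Replacing $(G,f)$ by $(\coG,-f)$ subtracts the constant $\sum_qf_p(q)$ from $U_p$. Hence this operation preserves \UTA, \EFA, and \STA. It need not preserve \EGA, since the constant depends on $p$.

\subsection{Tools}

\begin{theorem}[Exact matching~\cite{MVV,CGM}]\label{thm:exact}
Given a multigraph with integer edge weights and an integer target, a randomized algorithm finds a perfect matching of exactly the target weight with probability at least $1/2$, if one exists. Its running time is polynomial in the input size and the largest absolute weight.
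\end{theorem}

A CNF formula is \emph{restricted} if each clause has one to three literals and each variable occurs in exactly three clauses, twice positively and once negatively. Tovey's transformation~\cite{Tov} reduces \textsc{3-SAT} to this case. After eliminating variables that occur once, it gives each occurrence its own variable and joins the copies of a variable by a cycle of implications. Negating variables where necessary then yields a restricted formula. Its number $N$ of variables is linear in the original number of clauses, and it has at most $3N$ clauses.

\begin{lemma}\label{lem:greedy}
Let $Y$ be a nonempty set in which at most $|Y|^2/100$ unordered pairs are \emph{bad}. Let $F$ be a graph with at most $|Y|/4$ vertices and maximum degree at most $5$. Then some injection $V(F)\to Y$ maps no edge to a bad pair and uses only elements that lie in at most $|Y|/25$ bad pairs.
\end{lemma}
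\begin{proof}
At least $|Y|/2$ elements lie in at most $|Y|/25$ bad pairs. Map the vertices of $F$ to such elements one at a time. At each step at most $|Y|/4+5|Y|/25<|Y|/2$ elements are excluded.
\end{proof}

\section{Complexity on Arbitrary Seat Graphs}

\subsection{Tractable case}

\begin{theorem}\label{thm:alg}
There are randomized algorithms that solve \EGA{} in time $(nW)^{O(\nu(G)+1)}$ and \UTA{} in time $n^{O(\nu(G)+1)}W^{O(1)}$, with success probability at least $1/2$.
\end{theorem}
\begin{proof}
For $j=0,1,\dots$, test whether some set $S$ of at most $j$ vertices is a splitter of some $H\in\{G,\coG\}$ with $|S|+t(H,S)\le j$. This finds $H$ and $S$ attaining $\nu=\nu(G)$ in time $n^{O(\nu+1)}$. Put $t=t(H,S)$. For either choice of $H$, the utility of an agent is a known constant plus a sum of known contributions from its neighbors in $H$.

Try all placements of agents on $S$. For each, build a multigraph whose vertices are the remaining agents and the isolated vertices of $H-S$. Join each remaining agent to each of these isolated vertices. For every ordered pair $(p,q)$ of remaining agents and every edge type $\{A,B\}$, add an edge $pq$. It stands for seating $p$ and $q$ on an edge of that type, with $p$ at an end of type $A$.

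Arrangements extending the placement correspond to perfect matchings that use each edge type as often as it occurs in $H-S$. Each edge of the multigraph determines the utilities of the agents it covers. It also determines their contributions to the utilities of the agents on $S$.

For \EGA, label each edge by a vector with $t+|S|$ coordinates. The first $t$ indicate its edge type, if it has one. The others record its contributions to the agents on $S$. The label sum of a matching has all coordinates in $[-nW,nW]$, so reading vectors in base $2nW+1$ distinguishes all such sums.

Try every integer $T\in[-nW,nW]$, and delete the edges that give a covered agent utility below $T$. Apply Theorem~\ref{thm:exact} to every target vector that has the correct type counts and gives all agents on $S$ utility at least $T$. The number of calls and the weights are $(nW)^{O(\nu+1)}$. Return the best arrangement found. It is optimal whenever one fixed call belonging to an optimal arrangement succeeds.

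For \UTA, encode the type counts in base $n+1$, and add $(n+1)^t$ times the contribution of the edge to the total utility. Try all values of the total contribution. The number of calls and the weights are now $n^{O(\nu+1)}W$.
\end{proof}

\begin{proposition}\label{prop:twins}
\EFA{} and \STA{} can be solved in time $n^{\tau(G)}$ times a polynomial in the input size.
\end{proposition}
\begin{proof}
Up to an automorphism of $G$, an arrangement is determined by the agents on the seats outside a largest twin class. Check all these choices.
\end{proof}

\subsection{Intractable case}

This subsection proves the main theorem.

\begin{theorem}\label{thm:main}
There are a constant $C_0$ and a deterministic polynomial-time algorithm with the following property. Given a restricted formula $\varphi$ with $N\ge1$ variables and any $n$-vertex graph $G$ with $\nu(G)\ge C_0N$, it outputs preferences and an integer $T$, all of absolute value $n^{O(1)}$, such that $\varphi$ is satisfiable if and only if some arrangement in $G$ gives every agent utility at least $-T$.
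\end{theorem}

It is convenient to give each agent its own threshold. A \emph{demand} of $p$ is an inequality
\[
\sum_{q\ne p}g_p(q)z_{pq}\ge\theta_p
\]
with integer coefficients and threshold. It is \emph{admissible} if $\theta_p\le1$. A \emph{system} assigns one admissible demand to each agent. An arrangement is \emph{feasible} if every agent has its demand met or sits on an isolated seat of $G$. A demand with $\theta_p\le 0$ holds on an isolated seat, so it is met in every feasible arrangement.

\begin{lemma}\label{lem:demands}
From a system whose numbers have absolute value at most $B\ge1$, one can compute preferences and an integer $T$, bounded by $(nB)^{O(1)}$, such that $\pi$ is feasible if and only if $\min_pU_p(\pi)\ge-T$.
\end{lemma}
\begin{proof}
Replace each demand with $\theta_p=1$ by $\sum_q(ng_p(q)-1)z_{pq}\ge0$. Since $\sum_qz_{pq}<n$, this holds exactly when the old demand holds or $p$ has no neighbor. Now $\theta_p=-r_p$ with $0\le r_p\le B$ for all $p$, and feasibility means that all demands hold.

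Let $T=B(B+1)$ and $\lambda_p=\lfloor T/(r_p+1)\rfloor+1$. Then
\[
\lambda_pr_p\le T-\frac{T}{r_p+1}+r_p\le T<\lambda_p(r_p+1).
\]
So with $f_p=\lambda_pg_p$, the demand of $p$ holds exactly when $U_p\ge-T$.
\end{proof}

Let $I$ be the set of isolated seats of $G$. A \emph{dummy} is an agent with demand $0\ge0$, and a \emph{hermit} is one with demand $0\ge1$. In a feasible arrangement all hermits sit on $I$. If there are $|I|$ hermits, every other demand must therefore be met.

A system \emph{encodes} $\varphi$ if its numbers are $O(n^2)$ in absolute value and it has a feasible arrangement exactly when $\varphi$ is satisfiable. We first construct such a system when neither $G$ nor $\coG$ has a small splitter.

\begin{lemma}\label{lem:far}
There is a constant $C$ such that the following holds for $k=CN$. Given $2k$ disjoint copies of $P_3$ in $G$ and $2k$ disjoint copies of $P_3$ in $\coG$, one can compute a system encoding $\varphi$ in polynomial time.
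\end{lemma}
\begin{proof}
We take $C$ to be a sufficiently large integer. Let $F$ be the variable--clause incidence graph of $\varphi$. It has at most $4N$ vertices, $3N$ edges, and maximum degree three. For a variable $x$, let $c_1,c_2$ be its positive clauses and $c_3$ its negative clause. Consider the following conditions on values $\xi_{xc}\in\{0,1\}$, where $xc\in E(F)$:
\begin{equation}\label{eq:base}
\sum_{x\in N_F(c)}\xi_{xc}\ge1\ \text{ for all }c,\qquad
\xi_{xc_1}+\xi_{xc_2}+2\xi_{xc_3}\le2\ \text{ for all }x.
\end{equation}
A solution gives a satisfying assignment: make $x$ false exactly when $\xi_{xc_3}=1$.

Conversely, if $\varphi$ is satisfiable, let each clause choose one true literal. This gives a solution $\xi^*$. Its edges of value $1$ partition $V(F)$ into $N$ stars, centered at the variables and having at most two leaves each. Every edge of value $0$ joins two different stars. A star with $j$ leaves meets at most $(3-j)+2j\le5$ such edges.

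\begin{claim}\label{cl:sparse}
Suppose that $\varphi$ is satisfiable, and that $k$ disjoint copies of $P_3$ in $H\in\{G,\coG\}$ together induce at most $k^2/100$ edges of $H$. Then $V(F)$ can be seated on these paths so that, for $xc\in E(F)$, the seats of $x$ and $c$ are adjacent in $H$ exactly when $\xi^*_{xc}=1$. Moreover, each seat used has at least $k$ non-neighbors in $H$.
\end{claim}
\begin{claimproof}
Call two paths a bad pair if an edge of $H$ joins them. Apply Lemma~\ref{lem:greedy} to the graph obtained from $F$ by contracting the stars, and seat each star on its path with the variable in the middle. Each seat used has at least $3(k-1-k/25)\ge k$ non-neighbors.
\end{claimproof}

Let $X_1$ be the vertex set of $k$ of the given paths in $G$. If $|I|<N$, let $X_2$ be the vertex set of $k$ of the given paths in $\coG$ that avoid $I$. Both sets are disjoint from $I$. Use the first of the following cases that applies. Each case introduces at most $7N$ agents besides at most $|I|$ hermits, and we fill up to $n$ agents with dummies.

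\medskip\noindent
\textbf{Case 1 ($G[X_1]$ has at most $k^2/100$ edges).}
Take the agents $V(F)$ and $|I|$ hermits. The demands are~\eqref{eq:base} with $\xi_{xc}=z_{xc}$, and they are admissible. A feasible arrangement solves~\eqref{eq:base}. The converse is Claim~\ref{cl:sparse}.

\medskip\noindent
\textbf{Case 2 ($|I|\ge N$).}
Take an agent for each literal, an agent for each clause, a guard $h_x$ for each variable, and $|I|-N$ hermits. Both literals of $x$ demand adjacency to $h_x$. The guard demands adjacency to at most one of them. Each clause demands adjacency to at least one of its literals.

In a feasible arrangement the demands of the guards hold, so at least one literal of each variable sits on $I$. Because of the hermits, exactly one does, and no clause sits on $I$. Making the literals outside $I$ true satisfies $\varphi$.

For the converse, $G[X_1]$ contains $N$ disjoint subgraphs $K_{1,3}$. Otherwise, deleting fewer than $4N$ vertices would leave maximum degree at most two, and $G[X_1]$ would have at most $12Nk+3k\le k^2/100$ edges. Given a satisfying assignment, seat the false literals and the hermits on $I$. Seat each true literal at the center of its own $K_{1,3}$. Its guard and the at most two clauses that chose it go on the leaves.

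\medskip\noindent
\textbf{Case 3 ($\coG[X_2]$ has at most $k^2/100$ edges).}
Take the agents $V(F)$, a guard $h_x$ for each variable, and $|I|$ hermits. The demands of $c$, $h_x$, and $x$ are, respectively,
\[
\sum_{x\in N_F(c)}(1-z_{cx})\ge1,\qquad z_{h_xx}\ge1,\qquad
z_{xc_1}+z_{xc_2}+2z_{xc_3}-2z_{xh_x}\ge0.
\]
They are admissible, and they imply~\eqref{eq:base} for $\xi_{xc}=1-z_{xc}$. Conversely, seat $V(F)$ by Claim~\ref{cl:sparse} with $H=\coG$. The seat of every variable has at least $k\ge5N$ neighbors in $G$, so the guards can be seated greedily.

\medskip\noindent
\textbf{Case 4 (otherwise).}
Take the agents $V(F)$, a wire $w_{xc}$ for each edge of $F$, and $|I|$ hermits. Clause $c$ demands its inequality in~\eqref{eq:base} with $z_{c,w_{xc}}$ in place of $\xi_{xc}$. Variable $x$ demands its inequality with $z_{x,w_{xc}}$ in place of $\xi_{xc}$. The wire demands $z_{x,w_{xc}}-z_{c,w_{xc}}\ge0$. These demands are admissible, and they imply~\eqref{eq:base} for $\xi_{xc}=z_{x,w_{xc}}$.

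Suppose that $\varphi$ is satisfiable. We work inside $X=X_1\cup X_2$, whose size $m$ satisfies $3k\le m\le6k$. Both $G[X]$ and $\coG[X]$ have more than $k^2/100$ edges. Let $D$ count the triples $(v;u_1,u_2)$ in $X$ with $vu_1\in E(G)$ and $vu_2\in E(\coG)$.

An ordered edge $(a,b)$ of $G[X]$ and an ordered edge $(a',b')$ of $\coG[X]$ give such a triple. Take $(b;a,a')$ if $b=b'$, take $(b;a,b')$ if $bb'\in E(\coG)$, and take $(b';b,a')$ if $bb'\in E(G)$. Each triple arises at most $1+2(m-1)\le2m$ times. Therefore
\[
D\ge\frac{(2k^2/100)^2}{2m}\ge\delta m^3,\qquad\text{where }\delta=10^{-7}.
\]

Call a pair in $X$ bad if it has fewer than $7N$ common neighbors in $G[X]$ or fewer than $7N$ common neighbors in $\coG[X]$. Choose $u_1,u_2\in X$ independently and uniformly. Let $Y=X\cap N_G(u_1)\cap N_{\coG}(u_2)$, and let $b(Y)$ count the bad pairs in $Y$. Then $\mathbb E|Y|=D/m^2\ge\delta m$, and each bad pair lies in $Y$ with probability at most $7N/m$. Since $m\ge3CN$ and $C$ is large,
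\[
\mathbb E\bigl[|Y|^2-100\,b(Y)\bigr]\ge\delta^2m^2-350Nm\ge(16N)^2.
\]
So some $Y$ has $|Y|\ge16N$ and $b(Y)\le|Y|^2/100$.

By Lemma~\ref{lem:greedy}, seat $V(F)$ in $Y$ with no edge of $F$ on a bad pair. Then seat the wires one at a time in $X$. Put $w_{xc}$ on a common neighbor of the seats of $x$ and $c$ if $\xi^*_{xc}=1$, and on a common non-neighbor otherwise. A suitable seat is free, since fewer than $7N$ seats of $X$ are occupied before each step. With the hermits on $I$, the arrangement is feasible.
\end{proof}

If there is a small splitter, we will use edge types as scarce resources. This requires control over the seats to which the types refer. The next lemma supplies a set that can be recognized from what its deletion leaves behind.

\begin{lemma}\label{lem:rigid}
Let $H$ have a splitter of size at most $s$. In polynomial time one can find $S\subseteq V(H)$ with the following properties, where $J$ is the set of vertices in components of $H-S$ of order at least three.
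\begin{enumerate}
\item[(i)] $|S\cup J|\le6s$.
\item[(ii)] If $H-S'$ is isomorphic to a spanning subgraph of $H-S$, then $S'=S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the linear program that minimizes $\sum_v\alpha_v$ subject to $\alpha\ge0$ and $\sum_{v\in P}\alpha_v\ge1$ for each copy $P$ of $P_3$ in $H$. Its value is at most $s$, and no optimal solution has a coordinate above $1$. Let $S$ consist of the vertices that have value $1$ in \emph{every} optimal solution. We find $S$ by minimizing each coordinate over the optimal face. By averaging, there is an optimal $\alpha$ with $\alpha_v<1$ for all $v\notin S$.

Let $Z\supseteq S$ be the support of $\alpha$, and let $\beta$ be an optimal dual solution. Complementary slackness gives
\[
|Z|=\sum_{v\in Z}\sum_{P\ni v}\beta_P\le3\sum_P\beta_P\le3s.
\]
Each $P_3$ in $H-S$ has at least two vertices in $Z$. Every edge of $H[J]$ lies in such a path, so every vertex of $J\setminus Z$ has a neighbor in $J\cap Z$. No two vertices of $J\setminus Z$ share a neighbor in $J$. Hence $|J\setminus Z|\le|Z|$, which proves (i).

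For (ii), let $\psi\colon V(H)\setminus S'\to V(H)\setminus S$ be a bijection that maps edges to edges. Put $\alpha'_v=1$ on $S'$ and $\alpha'_v=\alpha_{\psi(v)}$ elsewhere. Then $\alpha'$ is feasible, and it has the same value as $\alpha$ because $|S'|=|S|$. It therefore equals $1$ on $S$. It is less than $1$ outside $S'$, so $S\subseteq S'$ and thus $S=S'$.
\end{proof}

\begin{lemma}\label{lem:near}
Suppose that a given $H\in\{G,\coG\}$ has a splitter of size at most $s$, and that $\nu(G)\ge6s+16N$. Then one can compute a system encoding $\varphi$ in polynomial time.
\end{lemma}
\begin{proof}
Take $S$ and $J$ from Lemma~\ref{lem:rigid}. The set $S\cup J$ is a splitter. No vertex outside it has a neighbor in $J$, so all vertex types are subsets of $S$. By the definition of $\nu$, the two-vertex components of $H-S$ have at least $16N\ge14N+2$ distinct types. For every unordered pair $\rho$ of subsets of $S$, let $m(\rho)\ge0$ be the number of these components of type $\rho$.

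\emph{Select} $7N+1$ types whose multiplicities $m(\rho)$ are positive and have the same parity. \emph{Release} one edge of each selected type. Give each variable two selected types of its own, called \emph{resources}. Its first positive occurrence needs the first resource, its second positive occurrence needs the second, and its negative occurrence needs both. Then $\varphi$ is satisfiable if and only if we can choose an occurrence in each clause so that no resource is needed twice.

\medskip\noindent
\textbf{Agents and rules.}
Name the agents after the seats. The $14N+2$ agents named after ends of released edges are \emph{mobile}. We give them the following roles:
\begin{itemize}
\item one agent $c$ for each clause;
\item agents $a^o_0,b^o_1,a^o_1,\dots,b^o_j,a^o_j$ for each occurrence $o$ needing $j\in\{1,2\}$ resources;
\item two further agents $u$ and $u'$.
\end{itemize}
These roles use at most $3N+11N+2$ agents. The other mobile agents are \emph{spare}. The spare agents and the agents $a^o_i$ are \emph{flexible}.

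Each agent $p\notin S$ has a list $L_p$. If $p$ is not mobile, then $L_p=N_{H-S}(p)$. A flexible agent lists all other mobile agents except $u$ and $u'$. The remaining lists are
\[
L_c=\{a_0^o: o\text{ is in }c\},\quad L_{b_i^o}=\{a^o_{i-1},a^o_i\},\quad L_u=\{u'\},\quad L_{u'}=\{u\}.
\]

We also \emph{link} some pairs $p,q$ and prescribe sets $A_p,A_q\subseteq S$ for them. Each unreleased two-vertex component of $H-S$ is linked, with its own vertex types as the prescribed sets. Each pair $b_i^o,a_i^o$ is linked, and its prescribed sets are the two members of the $i$th resource needed by $o$. An agent is in at most one link, and its mate is on its list.

The rules for an agent $p\notin S$ are as follows. Here two agents are neighbors if their seats are adjacent in $H$.
\begin{enumerate}
\item[(R1)] Every neighboring agent outside $S$ belongs to $L_p$.
\item[(R2)] If $p\notin J$, there is at most one neighboring agent outside $S$.
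\item[(R3)] If $p$ is a neighbor of its linked mate, then the set of its neighboring agents in $S$ is exactly $A_p$.
\end{enumerate}

\begin{claim}\label{cl:forward}
If $\varphi$ is satisfiable, some arrangement obeys all rules and keeps every non-mobile agent on its own seat.
\end{claim}
\begin{claimproof}
Choose one occurrence per clause, with no resource needed twice. If $c$ chooses $o$, pair $c$ with $a_0^o$. Pair each $b_i^o$ with $a_i^o$, and seat this pair on the released edge of its resource, in the prescribed orientation. If $o$ is not chosen, pair each $b_i^o$ with $a^o_{i-1}$. Pair $u$ with $u'$. The mobile agents left over are flexible and even in number, so we can pair them arbitrarily. No pair that is still unseated is linked. Put these pairs on the remaining released edges.
\end{claimproof}

\begin{claim}\label{cl:backward}
If an arrangement $\pi$ obeys all rules, then $\varphi$ is satisfiable.
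\end{claim}
\begin{claimproof}
Let $\Gamma\cong H-\pi(S)$ be the graph of neighboring agents outside $S$. By (R1), every edge of $\Gamma$ at a non-mobile agent is an edge of $H-S$ between non-mobile agents. By (R2), the mobile agents induce maximum degree at most one. So $\Gamma$ is isomorphic to a spanning subgraph of $H-S$, and Lemma~\ref{lem:rigid} gives $\pi(S)=S$. In particular, $\Gamma$ has as many edges as $H-S$. Hence all unreleased edges are present in $\Gamma$, and the mobile agents are perfectly matched.

The \emph{observed type} of a two-vertex component of $\Gamma$ is the unordered pair of the sets of agents in $S$ that neighbor its two members. Let $m'(\rho)$ count the components of observed type $\rho$. Since $\pi$ permutes $S$, it permutes the unordered pairs of subsets of $S$, and $m'(\rho)=m(\pi(\rho))$. Applying (R3) to the unreleased components gives
\[
m'(\rho)\ge m(\rho)-1\ \text{ if $\rho$ is selected},\qquad m'(\rho)\ge m(\rho)\ \text{ otherwise}.
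\]

Fix a selected type $\rho_0$, and put $h=m(\rho_0)+1$. By the choice of parities, no selected type has multiplicity $h$. Therefore
\[
\{\rho:m(\rho)\ge h\}\subseteq\{\rho:m'(\rho)\ge h\}.
\]
The two sets have the same size, so they are equal. Thus $m'(\rho_0)\le m(\rho_0)$. The unreleased components already contribute $m(\rho_0)-1$, so at most one mobile pair has observed type $\rho_0$.

Each clause is matched with some $a_0^o$; let it choose $o$. Then the lists force $b_i^o$ to be matched with $a_i^o$, successively for all $i$. By (R3), the observed types of these pairs are the resources needed by $o$. Hence no resource is needed twice.
\end{claimproof}

\noindent
\textbf{Turning the rules into demands.}
Let $y_{pq}$ indicate adjacency in $H$, so that $y=z$ or $y=1-z$. For $p\in J$, the rules say that $\sum_{r\notin S\cup L_p}y_{pr}\le0$; all such sums omit $r=p$. For $p\notin S\cup J$ linked to $q$, put
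\[
\Delta_p=\sum_{r\in A_p}(1-y_{pr})+\sum_{r\in S\setminus A_p}y_{pr}\in[0,n].
\]
The rules of $p$ are equivalent to
\[
\Delta_p+ny_{pq}+2n\sum_{r\in L_p}y_{pr}+4n\sum_{r\notin S\cup L_p}y_{pr}\le3n.
\]
Indeed, an unlisted neighbor outside $S$, or two listed neighbors, contribute at least $4n$. The neighbor $q$ alone forces $\Delta_p=0$. In all other cases the inequality holds. For an unlinked $p\notin S\cup J$, omit the first two terms. In this way the rules of each $p\notin S$ become one demand $\sum_qg_p(q)z_{pq}\ge\theta_p$, with numbers of absolute value $O(n^2)$.

If $H=G$, these demands hold for $z=0$, so $\theta_p\le0$. Make the agents in $S$ dummies. Feasibility is then equivalent to the rules, and the two claims finish the proof.

If $H=\coG$, the demands may be inadmissible, and we modify them. The seats in $I$ are universal in $H$, and $H-S$ is disconnected, so $I\subseteq S$. Make the agents in $I$ hermits and those in $S\setminus I$ dummies. Fix a clause agent $c$, and replace the demand of $u$ by $z_{uc}\ge1$. Give each $p\notin S\cup\{u\}$ an \emph{anchor} $\hat p$. The anchor of $c$ is $u$, that of $u'$ is $c$, and that of every other such agent is $u'$. Replace the demand of $p$ by
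\[
\sum_qg_p(q)z_{pq}-\theta_pz_{p\hat p}\ge0.
\]
This is admissible, and it agrees with the old demand when $z_{p\hat p}=1$.

In the arrangement of Claim~\ref{cl:forward}, the hermits sit on $I$, and each anchored agent is adjacent in $G$ to its anchor. So that arrangement is feasible.

Conversely, in a feasible arrangement the hermits fill $I$, and all the new demands hold. From $z_{uc}=1$ we get the rules of $c$, and thus $z_{cu'}=1$. This gives the rules of $u'$, and thus $z_{pu'}=1$ for every $p\notin S\cup\{u,u'\}$. So all these agents obey their rules. Finally, $u$ is unlinked and appears only on the list of $u'$, so its rules follow from those of the others. Claim~\ref{cl:backward} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0=36C+16$ and $k=CN$. Greedily find maximal families of disjoint copies of $P_3$ in $G$ and in $\coG$. If both have at least $2k$ members, apply Lemma~\ref{lem:far}. Otherwise, the vertices of one family form a splitter of size at most $6k$, and Lemma~\ref{lem:near} applies with $s=6k$. Lemma~\ref{lem:demands} turns the resulting system into preferences.
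\end{proof}

To express a lower bound for a single graph, we use circuits. By \emph{non-uniform ETH} we mean the following circuit version of ETH~\cite{IPZ}: for some $\varepsilon>0$ and all large $N$, satisfiability of restricted formulas with $N$ variables requires circuits of size $2^{\varepsilon N}$.

Fix a constant $d$ such that the numbers in Theorem~\ref{thm:main} are bounded by $n^d$. Let $\mathrm{size}(G)$ be the least size of a Boolean circuit that, given preferences with $W\le n^d$ and a threshold, decides whether the optimum of \EGA{} on $G$ reaches the threshold.

\begin{corollary}\label{cor:circuits}
Under non-uniform ETH, every $n$-vertex graph $G$ satisfies
\[
2^{\Omega(\nu(G))}-n^{O(1)}\le\mathrm{size}(G)\le n^{O(\nu(G)+1)},
\]
with constants independent of $G$. Under the same hypothesis, $\mathrm{size}(G)\le2^{(\log n)^{O(1)}}$ on a class of graphs if and only if $\nu(G)\le(\log n)^{O(1)}$ on that class.
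\end{corollary}
\begin{proof}
For the upper bound, amplify the success probability in Theorem~\ref{thm:alg} and fix random bits that work for all inputs~\cite{Adl}. For the lower bound, hard-wire $G$ into Theorem~\ref{thm:main} with $N=\lfloor\nu(G)/C_0\rfloor$. This gives a satisfiability circuit of size $\mathrm{size}(G)+n^{O(1)}$. For bounded $N$ the lower bound is trivial.
\end{proof}

Both forms of running time occur. On disjoint triangles, $\nu=\Theta(n)$, and dynamic programming over subsets of agents solves \EGA{} in $2^{O(\nu)}$ steps. On $K_k+(n-k)K_1$ we have $\nu\le k$, and preferences $0$ for edges and $-1$ for non-edges express \textsc{$k$-Clique}. That problem has no $n^{o(k)}$-time algorithm under ETH~\cite{CHKX}.

Nor can $\nu$ be replaced by $\mu$ in Corollary~\ref{cor:circuits}. Take a set $S$ of $s$ seats. For each $A\subseteq S$, add an edge $u_Av_A$ and join $u_A$ to $A$. Then $\mu\le s\le\log_2n$, but $\nu=\Omega(n)$. Indeed, a splitter of $G$ that misses a vertex of $S$ has size at least $2^{s-1}-1$. One that contains $S$ leaves distinct types on all the edges $u_Av_A$ that it misses. A splitter of $\coG$ contains all but at most two of the $v_A$.

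\section{Complexity on Hereditary Classes}\label{sec:hereditary}

We first identify the families that must occur when $\mu$ or $\tau$ is unbounded. The argument is standard~\cite{JM,Loz}, and we include it for completeness.

\begin{lemma}\label{lem:ramsey}
Let $\cG$ be hereditary. If $\mu$ is unbounded on $\cG$, then $\cG$ or its class of complements contains one of the families
\[
\{mP_3\}_m,\quad\{mK_3\}_m,\quad\{2K_m\}_m,\quad\{K_m+mK_1\}_m.
\]
If $\tau$ is unbounded, the same holds with the families
\[
\{mK_2\}_m,\quad\{K_{1,m}+mK_1\}_m,\quad\{2K_m\}_m,\quad\{K_m+mK_1\}_m.
\]
\end{lemma}
\begin{proof}
Each family is a chain under induced subgraphs. So it suffices to find, for every $m$, one of the listed graphs or its complement in $\cG$.

Suppose that a graph contains very many disjoint copies of $Q\in\{K_2,P_3\}$. Keep many copies that induce the same graph, and number the vertices within each. Color a pair of copies $i<j$ by the set of pairs $(a,b)$ such that vertex $a$ of copy $i$ is adjacent to vertex $b$ of copy $j$. By Ramsey's theorem, pass to a large monochromatic set.

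If its color is empty, we obtain an induced $mK_2$ when $Q=K_2$, and an induced $mP_3$ or $mK_3$ when $Q=P_3$. Otherwise, the first and second halves of the set give a large complete bipartite subgraph. Ramsey's theorem on its sides yields an induced $K_{m,m}=\overline{2K_m}$ or a large clique.

Now suppose that both $G$ and $\coG$ have very many disjoint copies of $Q$. We are done unless $G$ has a large clique and a large independent set. These share at most one vertex. The bipartite Ramsey theorem then gives an induced $K_m+mK_1$ or its complement.

If $\mu$ is unbounded, this argument applies with $Q=P_3$. If $\min\{\gamma(G),\gamma(\coG)\}$ is unbounded, it applies with $Q=K_2$. It remains to treat the case where this minimum is always at most $k$ and $\tau$ is unbounded. Choose $G$ with $\tau(G)>k+2^km$, and $H\in\{G,\coG\}$ with a vertex cover of size at most $k$. The other vertices fall into at most $2^k$ groups of twins according to their neighborhoods. At least two groups have size at least $m$. A cover vertex that distinguishes them gives an induced $K_{1,m}+mK_1$ in $H$.
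\end{proof}

We next prove the hardness results that these families require. In the reductions from \textsc{Vertex Cover}~\cite{GJ}, the input graph $R$ has $r$ vertices, and we ask for a cover of size exactly $k$. We may assume that $3\le k\le r-2$ and that no single vertex covers all edges. Each vertex of $R$ becomes a \emph{vertex agent}, and $n$ denotes the total number of agents. For \STA{} we use the device, found in earlier reductions~\cite{CCR,KM}, of an agent that is willing to swap with any dissatisfied one.

\begin{theorem}\label{thm:star}
\EFA{} and \STA{} are strongly NP-hard on seat graphs consisting of one star and isolated vertices.
\end{theorem}
\begin{proof}
We reduce from \textsc{Vertex Cover} and use a star with $k$ leaves. Let $c$ be the agent at the center and $L$ the set of agents on the leaves. An agent $q\ne c$, whether on a leaf or isolated, envies $c$ exactly when
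\begin{equation}\label{eq:center}
\sum_{p\in L\setminus\{q\}}f_q(p)>0.
\end{equation}

For \EFA, add an agent $z$ and two \emph{edge agents} for each edge of $R$. An edge agent values its endpoints at $-n$, values $z$ at $0$, and values everybody else at $1$. All other preferences are $0$. With $z$ at the center and a vertex cover on the leaves, nobody is envious. Conversely, suppose that $L$ contains no endpoint of some edge. One of the two agents of that edge is not at the center, and it satisfies~\eqref{eq:center} because $k\ge3$. So in an envy-free arrangement, $L$ contains a vertex cover.

For \STA, take the vertex agents, $k+1$ edge agents per edge, and three groups $B_0,B_1,B_2$ of $k+1$ agents each. Preferences are $-1$, with these exceptions:
\begin{itemize}
\item agents in $B_i$ value those in $B_{i+1}$ at $n$, with indices modulo $3$;
\item agents in $B_0$ value edge agents at $n$;
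\item vertex agents value agents in $B_0$ at $0$;
\item an edge agent values its endpoints at $-n$ and the other vertex agents at $1$.
\end{itemize}
Of any two agents, at least one values the other negatively. Every agent is valued positively by at least $k+1$ agents.

Seat a vertex cover on the leaves and an agent of $B_0$ at the center. Nobody satisfies~\eqref{eq:center}. All agents outside the center have utility $0$, and no leaf agent envies another leaf agent or an isolated agent. So the arrangement is stable.

Conversely, take a stable arrangement. Some agent that values $c$ positively is isolated, and it envies every leaf agent. Hence no leaf agent values $c$ negatively. It follows that $c$ values all leaf agents negatively, and so $c$ envies everybody. Therefore nobody satisfies~\eqref{eq:center}.

If $L$ contained a non-vertex agent, all members of some $B_i$ would value that agent at $n$. Any such member other than $c$ would satisfy~\eqref{eq:center}. So $L$ consists of vertex agents. Each edge has an agent other than $c$, and~\eqref{eq:center} fails for it. Thus $L$ is a vertex cover.
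\end{proof}

\begin{theorem}\label{thm:cliques}
\EFA{} is strongly NP-hard on the graphs $K_a+K_b$. \STA{} is strongly NP-hard on the graphs $K_a+K_b$ and on the graphs $K_a+bK_1$.
\end{theorem}

NP-hardness of \STA{} on $K_a+bK_1$ was shown in~\cite{CCR}. We include that case because one construction handles both graphs.

\begin{proof}
For \EFA, we reduce from \textsc{Vertex Cover}. For each edge $e$, add an agent $e$ that values its endpoints at $1$, and $r$ \emph{followers} that value $e$ at $1$. All other preferences are $0$. Let $b=r-k$ and $a=n-b$. Seating the complement of a vertex cover on $K_b$ gives an envy-free arrangement.

Conversely, in an envy-free arrangement each follower shares a clique with its edge agent, since $a,b\ge2$. These groups are too large for $K_b$, so $K_b$ holds only vertex agents. An edge agent with both endpoints on $K_b$ would be envious. Hence the $k$ vertex agents on $K_a$ form a cover.

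For \STA, we reduce from \textsc{Independent Set} on cubic graphs~\cite{GJ}. Let $R$ have $r$ vertices, and let the target satisfy $1\le k\le r$. Replace each edge by two opposite arcs. Add $r+1$ copies of the tournament on $\mathbb Z_7$ with arcs from $i$ to $i+1,i+2,i+3$. The resulting digraph has $n=8r+7$ vertices, each of in-degree and out-degree three. It has a set of $a=k+r+1$ vertices spanning no arc exactly when $R$ has an independent set of size $k$.

Put $b=n-a$ and $\beta=b-a$. Then $b>3a$ and $\beta>2a$. The agents are the vertices of the digraph. Set $f_p(q)=2-\beta$ if $p\to q$ is an arc, and $f_p(q)=2$ otherwise.

Consider any arrangement, and let $A$ be the set of agents on $K_a$. Only exchanges between $A$ and its complement matter. At most $3a<b$ agents have an arc into $A$, so some $q^*\notin A$ has none. By exchanging seats with any member of $A$, it gains $2(a-1)$ on $K_a+bK_1$, and it gains $2(a-b)+3\beta=\beta$ on $K_a+K_b$. So $q^*$ envies every member of $A$.

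Let $p\in A$ have $j$ arcs into $A$, and let $q\notin A$. Put $\eta=1$ if $p\to q$ is an arc, and $\eta=0$ otherwise. On $K_a+bK_1$, the gain of $p$ from exchanging with $q$ is $\beta j-2(a-1)$. On $K_a+K_b$ it is
\[
2(b-a)-\beta(3-j-\eta)+\beta j=\beta(2j-1+\eta).
\]
In both cases the gain is positive exactly when $j\ge1$. Thus the arrangement is stable if and only if $A$ spans no arc.
\end{proof}

\begin{theorem}\label{thm:hereditary}
Let $\cG$ be a hereditary class of seat graphs.
\begin{enumerate}
\item If $\mu$ is bounded on $\cG$, then \UTA{} and \EGA{} on $\cG$ can be solved in randomized time $(nW)^{O(1)}$. Otherwise both are strongly NP-hard, and \UTA{} is NP-hard even for symmetric preferences in $\{0,1\}$.
\item If $\tau$ is bounded on $\cG$, then \EFA{} and \STA{} on $\cG$ can be solved in polynomial time. Otherwise both are strongly NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
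The algorithms are Theorem~\ref{thm:alg}, with $\nu\le\mu+4^\mu$, and Proposition~\ref{prop:twins}. For hardness, it suffices to treat the hereditary closures of the families in Lemma~\ref{lem:ramsey} and of their complements.

The $m$th graph of each family in the first list, and its complement, have $O(m)$ vertices and satisfy $\nu\ge\mu\ge m-2$. Theorem~\ref{thm:main} with $m=C_0N+2$ proves the claim for \EGA.

For \UTA, use the adjacency matrix of an input graph as the preferences. On $mP_3$ and $mK_3$, the optimum decides whether the input graph has a $P_3$-factor or a triangle factor, respectively. Both questions are NP-complete~\cite{KH}. On $2K_m$ it solves \textsc{Minimum Bisection}~\cite{GJS}, and on $K_a+bK_1$ it solves \textsc{Clique}. Replacing $(G,f)$ by $(\coG,1-f)$ shifts the total utility by a constant, which handles the complements.

For \EFA{} and \STA, complements are handled by negating the preferences. We use three known results. With preferences in $\{0,1\}$, \EFA{} is NP-hard on the graphs $aK_2+bK_1$~\cite{CCR} and on the graphs $K_a+bK_1$~\cite{BHJ}. With preferences in $\{1,\dots,n-1\}$, \STA{} is NP-hard on the graphs $aK_2$~\cite{CM,BHJ}. Theorems~\ref{thm:star} and~\ref{thm:cliques} cover the rest of the second list.
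\end{proof}

\section{Conclusion}

We have obtained two classifications for \textsc{Seat Arrangement}. (1) On every seat graph, \EGA{} has a randomized $(nW)^{O(\nu+1)}$-time algorithm, and it encodes \textsc{3-SAT} with a number of clauses linear in $\nu$. (2) On hereditary classes, \UTA{} and \EGA{} are in randomized pseudo-polynomial time when $\mu$ is bounded, \EFA{} and \STA{} are in polynomial time when $\tau$ is bounded, and all other cases are strongly NP-hard.

Several questions remain. We have no analogue of Theorem~\ref{thm:main} for the other three problems, since its proof relies on each agent enforcing a threshold of its own. Theorem~\ref{thm:alg} inherits its randomness and its dependence on $W$ from exact matching. For \EGA, a running time polynomial in $\log W$ for bounded $\nu$ would imply $\mathrm P=\mathrm{NP}$, by the weak NP-hardness proved in~\cite{BHJ}. For \UTA{} we leave this possibility open. Finally, the classifications for \EGA{} and \EFA{} under symmetric or nonnegative preferences are still to be found.

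\begin{thebibliography}{99}

\bibitem{Adl} L.~Adleman. Two theorems on random polynomial time. In \emph{FOCS 1978}, pages 75--83.

\bibitem{BCW} D.~Berriaud, A.~Constantinescu, and R.~Wattenhofer. Stable dinner party seating arrangements. In \emph{WINE 2023}, pages 3--20.

\bibitem{BHJ} H.~L. Bodlaender, T.~Hanaka, L.~Jaffke, H.~Ono, Y.~Otachi, and T.~C. van der Zanden. Hedonic seat arrangement problems. arXiv:2002.10898. Extended abstract in \emph{AAMAS 2020}, pages 1777--1779.

\bibitem{CGM} P.~M. Camerini, G.~Galbiati, and F.~Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. \emph{J. Algorithms}, 13(2):258--273, 1992.

\bibitem{CM} K.~Cechl\'arov\'a and D.~F. Manlove. The exchange-stable marriage problem. \emph{Discret. Appl. Math.}, 152:109--122, 2005.

\bibitem{CCR} E.~Ceylan, J.~Chen, and S.~Roy. Optimal seat arrangement: What are the hard and easy cases? In \emph{IJCAI 2023}, pages 2563--2571. Full version: arXiv:2305.10381.

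\bibitem{CHKX} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia. Linear FPT reductions and computational lower bounds. In \emph{STOC 2004}, pages 212--221.

\bibitem{FS} J.~Fox and B.~Sudakov. Dependent random choice. \emph{Random Struct. Algorithms}, 38:68--99, 2011.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theor. Comput. Sci.}, 1(3):237--267, 1976.

\bibitem{Gli} F.~Glitzner. Designing pairwise-stable agent seating arrangements. arXiv:2607.27102, 2026.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4):512--530, 2001.

\bibitem{JM} B.~M.~P. Jansen and D.~Marx. Characterizing the easy-to-find subgraphs from the viewpoint of polynomial-time algorithms, kernels, and Turing kernels. In \emph{SODA 2015}. Full version: arXiv:1410.0855.

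\bibitem{KM} S.~Kawase and S.~Miyazaki. Computational complexity of envy-free and exchange-stable seat arrangement problems on grid graphs. arXiv:2411.10719, 2024.

\bibitem{KH} D.~G. Kirkpatrick and P.~Hell. On the complexity of general graph factor problems. \emph{SIAM J. Comput.}, 12(3):601--609, 1983.

\bibitem{Loz} V.~Lozin. Graph parameters, Ramsey theory and the speed of hereditary properties. arXiv:1608.07727.

\bibitem{Marx} D.~Marx. Can you beat treewidth? \emph{Theory Comput.}, 6:85--112, 2010.

\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem{NT} G.~L. Nemhauser and L.~E. Trotter. Vertex packings: Structural properties and algorithms. \emph{Math. Program.}, 8:232--248, 1975.

\bibitem{Tov} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discret. Appl. Math.}, 8(1):85--89, 1984.

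\end{thebibliography}

\end{document}
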